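\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\FU}{\textsf{ForecastUCB}}
\newcommand{\RH}{\textsf{RepairHedge}}
\newcommand{\MW}{\textsf{MinWD}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\tr}{tr}

\title{Nearly Optimal Robust Bandit Learning with Imperfect Context}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many bandit applications, an arm must be chosen from a predicted context, and the true context becomes known only afterwards. For this setting, Yang and Ren bounded the regret by the optimal worst-case regret plus an excess of order $T^{3/4}+T^{1-1/(2d)}$, assuming that the played context--arm pairs keep revisiting the whole $d$-dimensional space. We remove this assumption and determine the optimal excess. With $K$ arms and maximum information gain $\gamma_T$, our algorithm \FU{} has excess $\tilde O(\sqrt{T\gamma_T\log K})$ on every fixed context sequence. Our algorithm \RH{} has excess $\tilde O((\min\{K,\gamma_T\}\log K)^{1/4}\sqrt{T\gamma_T})$ when contexts adapt to the history. For finite-dimensional features, both rates match, up to logarithmic factors, lower bounds that hold even with perfect context. Each algorithm attains the worst-case regret and worst-case reward benchmarks simultaneously, and in their stronger randomized form. We also show that no deterministic algorithm can guarantee sublinear excess. The results are statistical: the algorithms are not computationally efficient.
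\end{abstract}

\section{Introduction}

A cloud scheduler commits resources before the workload arrives, and a transmitter picks a rate before it knows the channel. Such tasks are contextual bandits in which the agent acts on a prediction $\hat x_t$ and sees the true context $x_t$ only together with the reward. The prediction may be inaccurate or corrupted, so one wants guarantees for every $x_t$ within a distance $\Delta$ of $\hat x_t$.

Yang and Ren \cite{YR} formalized two such guarantees. Type-I robustness compares the reward with the optimal worst-case reward $MF_t$. Type-II robustness compares the regret with the optimal worst-case regret $MR_t$. The second is harder, because $MR_t$ depends on the rewards of arms that a robust agent may never play. Their main result \cite[Theorem 6]{YR} states that the algorithm \MW{} satisfies
\begin{equation}\label{eq:old}
R_T\le\sum_{t=1}^T MR_t+\tilde O\big(T^{3/4}+T^{1-\frac1{2d}}\big),
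\end{equation}
where $d$ is the dimension of the context--arm space and kernel-dependent factors are omitted. It assumes that the played pairs return to every cell of a fine covering of that space about every $\sqrt T$ rounds. This recurrence condition concerns the algorithm's own trajectory, and \MW{} does not enforce it.

We show that, relative to the robust benchmarks, learning with imperfect context has the same minimax rate as learning with perfect context, up to logarithmic factors. No recurrence condition is needed. We also lower the leading term of \eqref{eq:old} to the optimal worst-case regret of a randomized arm, which can be $K$ times smaller. The same run achieves Type-I robustness, and it does so for all budgets in a finite list at once.

Our first step reduces both objectives to competing with $e^{O(\gamma_T)}$ policies. A standard bandit algorithm over these policies would multiply the cost of choosing a policy by the cost of learning the rewards. We give two algorithms that avoid this product. \FU{} handles fixed context sequences by forecasting the hidden context in a way that is independent of the reward noise. \RH{} handles adaptive contexts by combining many optimistic policy learners through a master that needs no advance knowledge of the features. Lower bounds then show that the benchmarks, the rates and the use of randomization are all necessary.

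\section{Related Work}

\textbf{Contextual bandits.}
With perfect context and $D$-dimensional features, optimism gives regret $\tilde O(D\sqrt T)$ \cite{APS}. For fixed context sequences, Auer's layering technique gives $\tilde O(\sqrt{DT\log K})$ and a kernel analogue \cite{Auer,Chu,Valko,LWZ}. Jin \cite{Jin} recently settled adaptive contexts up to logarithmic factors, with rate $K^{1/4}\sqrt{DT}$ for $K\le D$. \FU{} uses Auer's layers. \RH{} uses Jin's repair schedules and his addition of a width bonus to the reward of a master algorithm. All these earlier algorithms inspect the true features before choosing an arm.

\textbf{Adversarial bandits and games.}
Feeding upper confidence bounds to Hedge, once an opponent's action has been observed, is due to Sessa et al.\ \cite{S19}. They obtain regret $\tilde O(\sqrt{T\log K}+\gamma_T\sqrt T)$ against a fixed arm. Their extension to adversarial side information pays for the number of side contexts or assumes a Lipschitz optimal policy \cite{S20}. Iwazaki \cite{Iwa} obtains $\tilde O(\sqrt{T\gamma_T\log K})$ for adversarial kernel rewards, again against a fixed arm. A robust arm, in contrast, can change discontinuously with $\hat x_t$. Our master uses the regularized estimator and leverage bonus of this literature \cite{ZL,Iwa}. It replaces the exploration design, which would require $x_t$, by a soft truncation in the style of Catoni \cite{Cat}.

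\textbf{Imperfect context and forecasting.}
Other models assume a known context distribution \cite{KK} or stochastic context errors \cite{Guo}. Maximin reward, including its randomized form, is studied in \cite{Smix,AK}. We know of no improvement of \eqref{eq:old} for the Type-II objective. Our forecaster is an instance of defensive forecasting \cite{VTS,FH}, and a related betting construction is used for robust decision making in \cite{AK}. The new ingredient is to hedge over simulated reward sequences in place of the observed one.

\section{Problem Formulation}

Let $\X$ be a compact subset of a Euclidean space, $\A$ a set of $K\ge2$ arms, and $T\ge2$ a known horizon. In round $t$, the environment chooses $\hat x_t,x_t\in\X$ and shows $\hat x_t$. The agent draws an arm $a_t$, and then observes $x_t$ and $y_t=f(x_t,a_t)+n_t$.

The unknown $f$ lies in the reproducing kernel Hilbert space $\mathcal H$ of a known continuous kernel with feature map $\phi$. Thus $f(x,a)=\langle f,\phi(x,a)\rangle$. We assume $\|\phi\|\le1$ and $\|f\|\le1$. Conditionally on everything generated before it, the noise satisfies $\E e^{\sigma n_t}\le e^{\sigma^2/2}$ for all real $\sigma$. For norm bound $B$ and noise parameter $b$, rescale the rewards by $\max\{B,b\}$. Define
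\[
r(x,a)=\max_{a'}f(x,a')-f(x,a),\qquad R_T=\sum_{t=1}^T r(x_t,a_t),\qquad F_T=\sum_{t=1}^T f(x_t,a_t).
\]
We write $\mathcal P(\cdot)$ for the set of probability distributions. A distribution used as an argument denotes an average, as in $f(x,p)=\sum_a p(a)f(x,a)$. Ties are broken by fixed measurable rules.

\subsection{Context Imperfectness}

Contexts are \emph{oblivious} if the sequence $(\hat x_t,x_t)_{t\le T}$ is arbitrary but fixed in advance. They are \emph{adaptive} if $(\hat x_t,x_t)$ may depend on all earlier rounds, but not on the draw of $a_t$. In both cases, the environment may know $f$ and the algorithm.

Let $\B_\Delta(\hat x)=\{x\in\X:\|x-\hat x\|\le\Delta\}$. The agent holds a finite set $\mathcal S$ of candidate budgets, and $N_T(\Delta)$ counts the rounds with $x_t\notin\B_\Delta(\hat x_t)$. The setting of \cite{YR} has $\mathcal S=\{\Delta\}$ and $N_T(\Delta)=0$. Time-varying budgets announced with $\hat x_t$ require no change in the proofs.

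\subsection{Information Gain}

Let $\gamma_T$ be the maximum of $\log\det(I+\mathbf K)$ over the kernel matrices $\mathbf K$ of $T$ points of $\X\times\A$. If $\dim\mathcal H=D$, then $\gamma_T\le D\log(1+T/D)$. We use the following standard fact \cite[Lemma 11]{APS}, applied in the span of the features involved.

\begin{lemma}\label{lem:pot}
For $z_1,\dots,z_n\in\X\times\A$ with $n\le T$, let $V_j=I+\sum_{i\le j}\phi(z_i)\phi(z_i)^\top$ and $s_j=\|\phi(z_j)\|_{V_{j-1}^{-1}}$. Then $\sum_j\log(1+s_j^2)=\log\det V_n\le\gamma_T$ and $\sum_js_j^2\le2\gamma_T$.
\end{lemma}

Fix $\delta\in(0,1)$ and put
\[
\Gamma=1+\gamma_T+\log(|\mathcal S|/\delta),\qquad \phi_t=\phi(x_t,a_t).
\]
In the theorems and proofs, $O(\cdot)$ hides absolute constants. In informal rates, $\tilde O(\cdot)$ also hides powers of $\log(T|\mathcal S|/\delta)$, and we take $\gamma_T\ge1$.

\section{Robustness Objectives}

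\subsection{Type-I and Type-II Robustness}

Our benchmarks for round $t$ are
\begin{equation}\label{eq:bench}
MF_t^\circ(\Delta)=\max_{p\in\mathcal P(\A)}\min_{x\in\B_\Delta(\hat x_t)}f(x,p),\qquad
MR_t^\circ(\Delta)=\min_{p\in\mathcal P(\A)}\max_{x\in\B_\Delta(\hat x_t)}r(x,p).
\end{equation}
Restricting $p$ to point masses gives the benchmarks $MF_t$ and $MR_t$ of \cite{YR}. Hence $MF_t^\circ\ge MF_t$ and $MR_t^\circ\le MR_t$. For example, suppose the ball consists of $K$ contexts labelled by the arms, and $f(x,a)=-c\mathbf 1\{x=a\}$. Then $MR_t=c$, while $MR_t^\circ=c/K$.

\begin{definition}
A run is \emph{robust with excess $\mathcal E$} if, for every $\Delta\in\mathcal S$,
\[
R_T\le\sum_{t=1}^TMR_t^\circ(\Delta)+2N_T(\Delta)+\mathcal E
\quad\text{and}\quad
F_T\ge\sum_{t=1}^TMF_t^\circ(\Delta)-2N_T(\Delta)-\mathcal E.
\]
\end{definition}
When $N_T(\Delta)=0$, sublinear excess implies both types of robustness as defined in \cite{YR}.

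\subsection{A Common Reduction for the Two Objectives}

The two problems in \eqref{eq:bench} usually have different solutions. Nevertheless, an agent meets both cumulative objectives if it earns as much as either solution on the realized contexts. To approximate these unknown solutions, we cover the possible reward functions by a greedy design and a volume argument.

\begin{lemma}\label{lem:net}
Let $\epsilon=\sqrt{8\gamma_T/T}$. The unit ball of $\mathcal H$ contains a set $\G$ with $|\G|\le e^{2\gamma_T}$ such that every function in the ball is within $\epsilon$ of $\G$ in the supremum norm.
\end{lemma}

Each $g\in\G$ and $\Delta\in\mathcal S$ define two policies, which solve the two problems in \eqref{eq:bench} with $g$ in place of $f$. We write $\pi_t\in\mathcal P(\A)$ for the choice of policy $\pi$ in round $t$. It depends only on $\hat x_t$. Let $\Pi_g$ consist of the $2|\mathcal S|$ policies of $g$, and let $\Pi$ be the disjoint union of these sets. Then $\log|\Pi|\le2\Gamma$. For the analysis, fix $g^*\in\G$ with $\|f-g^*\|_\infty\le\epsilon$.

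\begin{lemma}\label{lem:red}
If $\sum_tf(x_t,\pi_t)-F_T\le\mathcal E$ for all $\pi\in\Pi_{g^*}$, then the run is robust with excess $\mathcal E+12\sqrt{T\Gamma}$.
\end{lemma}

The term $\max_af(x_t,a)$ cancels in this comparison. The agent therefore never has to estimate it, which is why the recurrence condition can be dropped.

\section{Robust Bandit Arm Selection}

We treat oblivious contexts first and adaptive contexts second. The proofs are in the appendix.

\subsection{\FU: Oblivious Contexts}

\subsubsection{Algorithm}

\FU{} draws a forecast $q_t\in\mathcal P(\X)$ and selects an arm as if $x_t$ had law $q_t$. Its parameters are
\[
Y=2+\sqrt{2\log\tfrac{4T}\delta},\quad L=\lceil\tfrac12\log_2T\rceil,\quad
\beta=1+Y\sqrt{2\log\tfrac{8KLT}\delta},\quad \eta=\frac1\beta\sqrt{\frac{L\Gamma}T}.
\]
Each reward is converted into a bit. The agent clips $y_t$ to $\bar y_t\in[-Y,Y]$ and draws $\omega_t\in\{\pm1\}$ with mean $\bar y_t/Y$.

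\emph{Layered rule.} Every past round is stored in one of $L$ layers. For a forecast $q$, and with sums over the rounds stored in layer $\ell$, let
\[
V^\ell=I+\sum_\tau\phi_\tau\phi_\tau^\top,\qquad
\hat f^\ell=(V^\ell)^{-1}\sum_\tau Y\omega_\tau\phi_\tau,\qquad
w^\ell(a)^2=\int\|\phi(x,a)\|^2_{(V^\ell)^{-1}}\,q(dx).
\]
Start with $\ell=1$ and $\A^1=\A$. If $\ell=L$ or $\max_{a\in\A^\ell}w^\ell(a)>2^{-\ell}$, select an arm of $\A^\ell$ with the largest $w^\ell$ and assign the round to layer $\ell$. Otherwise, continue at layer $\ell+1$ with
\[
\A^{\ell+1}=\Big\{a\in\A^\ell:\hat f^\ell(q,a)\ge\max_{a'\in\A^\ell}\hat f^\ell(q,a')-2\beta2^{-\ell}\Big\}.
\]

\emph{Forecaster.} The forecast must be accurate for the selected arm, and that arm depends on past reward bits. However, the analysis of the layers fails if the forecast itself depends on those bits. We meet both requirements by considering every possible bit string.

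Given the past forecasts and true contexts, any $\omega\in\{\pm1\}^{t-1}$ can be replayed through the layered rule. A candidate forecast $q$ for round $t$ then determines an arm $a=a_t(q,\omega)$ and a layer. Let $V$ be the operator of that layer before round $t$ is added. For $\pi\in\Pi_g$, define
\begin{equation}\label{eq:Z}
u(x)=g(x,\pi_t)-g(x,a),\quad v(x)=\|\phi(x,a)\|_{V^{-1}}^2,\quad
Z_t(x;q,\pi,\omega)=\frac{e^{\eta u(x)-v(x)}}{\int e^{\eta u-v}\,dq}.
\end{equation}
The weights start from $W_0(\pi,\emptyset)=1/|\Pi|$. For $\pi\in\Pi_g$ and an appended bit $\sigma\in\{\pm1\}$, they evolve by
\begin{equation}\label{eq:W}
W_t(\pi,\omega\sigma)=W_{t-1}(\pi,\omega)\,Z_t(x_t;q_t,\pi,\omega)\,
\frac{1+\sigma g(x_t,a_t(q_t,\omega))/Y}{2}.
\end{equation}
Let $C_t$ be the sum of all weights $W_t$, and let $G_t(q,x)=\sum_{\pi,\omega}W_{t-1}(\pi,\omega)Z_t(x;q,\pi,\omega)$. From $G_t$ and $C_{t-1}$ alone, the forecaster chooses a finitely supported distribution $Q_t$ over forecasts such that
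\begin{equation}\label{eq:Q}
\max_{x\in\X}\ \E_{q\sim Q_t}G_t(q,x)\le(1+1/T)\,C_{t-1}.
\end{equation}

\begin{algorithm}[ht]
\caption{\FU}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE Given $\hat x_t$, choose $Q_t$ satisfying \eqref{eq:Q} and draw $q_t\sim Q_t$.
\STATE Play the arm selected by the layered rule from $q_t$ and the actual bits.
\STATE Given $x_t$ and $y_t$, draw $\omega_t$, store the round in its layer, and apply \eqref{eq:W}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Analysis}

\begin{lemma}\label{lem:Q}
A distribution satisfying \eqref{eq:Q} always exists. For oblivious contexts, $\E C_T\le e$.
\end{lemma}

Bounded total weight means that the forecasts are accurate on most bit strings simulated from $g^*$. Passing from $g^*$ to $f$ costs a log-likelihood ratio of order $T\epsilon^2=O(\gamma_T)$. This leads to our first main result.

\begin{theorem}\label{thm:obl}
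For every oblivious context sequence, with probability at least $1-\delta$, \FU{} is robust with excess
\[
O\Big(\sqrt{T\,\Gamma\,\log T\,\log(T/\delta)\log(KT/\delta)}\Big).
\]
\end{theorem}

\begin{remark}
Compact arm sets are also covered, here and in Theorem~\ref{thm:ada}. Run the algorithm on a finite $T^{-1/2}$-net of arms for the distance $\sup_x\|\phi(x,a)-\phi(x,a')\|$. Rounding an arm changes each reward by at most $T^{-1/2}$, so the excess grows by at most $2\sqrt T$. Under the Lipschitz assumption of \cite{YR}, $\log K$ is of order $d\log T$. Thus, for finite-dimensional features, the exponent of $T$ in \eqref{eq:old} becomes $1/2$ for every $d$.
\end{remark}

\subsection{\RH: Adaptive Contexts}

\subsubsection{Algorithm}

Let $V_t=I+\sum_{\tau\le t}\phi_\tau\phi_\tau^\top$ and $s_t(a)=\|\phi(x_t,a)\|_{V_{t-1}^{-1}}$. Set
\[
\kappa=\min\{K,1+2\gamma_T\},\quad H=1+\gamma_T+2\log\tfrac4\delta,\quad
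\alpha=\min\big\{(\kappa\log(3KT))^{1/4},\sqrt{2H}\big\}.
\]

\emph{Experts.} Following \cite{Jin}, a \emph{repair schedule} is a chronological list of at most $M=\lfloor H/\alpha^2\rfloor$ triples $(t,a,\sigma)\in\{1,\dots,T\}\times\A\times\{\pm1\}$. There are $N\le(3KT)^M$ schedules. Each schedule $i$ defines an expert with an offset $o^i\in\mathcal H$, initially zero, and its own Hedge distribution on $\Pi$:
\[
\rho_t^i(\pi)\propto\exp\Big(\sqrt{2\log|\Pi|/T}\ \sum_{\tau<t}U_\tau^i(\pi_\tau)\Big).
\]
The expert advises $p_t^i=\sum_\pi\rho_t^i(\pi)\pi_t$. After $x_t$ is revealed, it adds $\sigma\alpha\phi(x_t,a)/s_t(a)$ to $o^i$ for each of its triples $(t,a,\sigma)$ with $s_t(a)>0$. It then computes
\begin{equation}\label{eq:U}
\hat f_t^i=V_{t-1}^{-1}\Big(o^i+\sum_{\tau<t}y_\tau\phi_\tau\Big),\qquad
U_t^i(a)=\operatorname{clip}_{[-1,1]}\big(\hat f_t^i(x_t,a)+\alpha s_t(a)\big).
\end{equation}

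\emph{Master.} Put $J=1+\log(4N/\delta)$, $\theta=\min\{1/6,\sqrt{J/(\kappa T)}\}$ and $\lambda=8\theta^2+1/T$. The master draws $a_t$ from
\begin{equation}\label{eq:p}
p_t=\sum_i\mu_t(i)p_t^i,\qquad \mu_t(i)\propto\exp\Big(\sum_{\tau<t}X_\tau(i)\Big).
\end{equation}
After the round, it forms $S_t=\sum_ap_t(a)\phi(x_t,a)\phi(x_t,a)^\top$, $\Sigma_t=S_t+\lambda I$, and
\[
\hat y_t(a)=\langle\phi(x_t,a),\Sigma_t^{-1}\phi_t\rangle y_t,\quad
\psi_t(a)=\|\phi(x_t,a)\|^2_{\Sigma_t^{-1}},\quad c_t(a)=\min\{2,2\alpha s_t(a)\}.
\]
The score of expert $i$ is
\begin{equation}\label{eq:X}
X_t(i)=\arsinh\big(\theta\hat y_t(p_t^i)\big)+2\theta^2\psi_t(p_t^i)+\theta c_t(p_t^i).
\end{equation}

\begin{algorithm}[ht]
\caption{\RH}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE Given $\hat x_t$, collect the advice $p_t^i$ and draw $a_t$ from \eqref{eq:p}.
\STATE Given $x_t$ and $y_t$, carry out the repairs and compute \eqref{eq:U} and \eqref{eq:X}.
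\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Analysis}

The first lemma provides an expert with valid confidence bounds at the true contexts. It is Jin's repair argument \cite{Jin}, which we prove for kernels and sub-Gaussian noise.

\begin{lemma}\label{lem:rep}
With probability at least $1-\delta/4$, some expert $i$ satisfies $|\hat f_t^i(x_t,a)-f(x_t,a)|\le\alpha s_t(a)$ for all $t$ and $a$.
\end{lemma}

The second lemma shows that the master competes with every expert, although it sees the features only after acting.

\begin{lemma}\label{lem:mas}
Let $\bar f_t(a)=f(x_t,a)+c_t(a)$. With probability at least $1-\delta/2$, every expert $i$ satisfies $\sum_t[\bar f_t(p_t^i)-\bar f_t(p_t)]\le44\sqrt{\kappa TJ}$.
\end{lemma}

The large class $\Pi$ is handled with full information inside each expert. Bandit feedback is used only to choose a schedule.

\begin{theorem}\label{thm:ada}
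For adaptive contexts, with probability at least $1-\delta$, \RH{} is robust with excess
\[
O\Big(\big(\alpha+\sqrt{\log(1/\delta)}\big)\sqrt{T\Gamma}\Big).
\]
\end{theorem}

\begin{remark}
This bound is $\tilde O((\min\{K,\gamma_T\}\log K)^{1/4}\sqrt{T\gamma_T})$. It is also $\tilde O(\gamma_T\sqrt T)$, however large $K$ is. When $\alpha=\sqrt{2H}$, only the empty schedule remains, and the algorithm is the optimistic Hedge of \cite{S19} run on $\Pi$.
\end{remark}

\subsection{Lower Bounds}

We first show that the benchmarks and the restriction on the environment are necessary.

\begin{proposition}\label{prop:imp}
(a) Fix $f$, $\Delta$, $\hat x_1,\dots,\hat x_T$ and an algorithm, which may know $f$. Some fixed sequence $x_t\in\B_\Delta(\hat x_t)$ has $\E R_T\ge\sum_tMR_t^\circ$, and some such sequence has $\E F_T\le\sum_tMF_t^\circ$.

(b) There is a kernel with $\dim\mathcal H=4$ on two contexts and two arms with the following property. Every deterministic algorithm has $R_T\ge T/2$ on some oblivious instance with $N_T(\Delta)=0$ and all $MR_t=0$. If $x_t$ may depend on $a_t$, every randomized algorithm has $\E R_T\ge T/2$ on some instance with $N_T(\Delta)=0$ and all $MR_t=0$.
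\end{proposition}

\begin{remark}
By part (b), \eqref{eq:old} is false for \MW{} without its recurrence condition. The obstruction is specific to Type-II robustness. The Type-I guarantee in \cite[Theorem 3]{YR}, for the weaker benchmark $MF_t$, holds even when $x_t$ depends on $a_t$.
\end{remark}

For the rates, take $\Delta=0$ and $\hat x_t=x_t$. Then $MR_t^\circ=0$, so the known perfect-context lower bounds apply to the excess. In the next statement, a context is a list of $K$ vectors in the unit ball of $\mathbb R^D$, $\phi(x,a)$ is its $a$th vector, and the noise is standard Gaussian.

\begin{proposition}[Known lower bounds]\label{prop:low}
Let $D\ge2$, $2\le K\le2^D$ and $T\ge D^2$.

(a) For oblivious contexts, the minimax value of $\E R_T$ is at least $\frac18\sqrt{DT\lfloor\log_2K\rfloor}$; see also \cite{Chu,LWZ}.

(b) \cite[Theorem 1]{Jin} For adaptive contexts, it is $\Omega(K^{1/4}\sqrt{DT})$ if $K\le D$, and $\Omega\big((D\log K/\log(2D))^{1/4}\sqrt{DT}\big)$ if $K\ge D$.
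\end{proposition}

\subsection{Summary of Main Results}

Table~\ref{tab} compares the guarantees. With $\delta=1/T$, our bounds also hold in expectation. Since $\gamma_T\le D\log(1+T/D)$, both match Proposition~\ref{prop:low} up to powers of $\log T$ throughout its range of $D$, $K$ and $T$. Our bounds use the maximum information gain, whereas \cite{YR} uses ranks of realized kernel matrices.

\begin{table}[ht]
\centering\small
\caption{Per-round benchmarks and cumulative excess. Logarithmic factors in $T$ are omitted, as are kernel-dependent factors in the first row.}\label{tab}
\begin{tabular}{|l|l|l|l|l|}
\hline
Algorithm & Condition & Regret & Reward & Excess\\\hline
\MW{} \cite{YR} & recurrence & $MR_t$ & $MF_t-MR_t$ & $T^{3/4}+T^{1-1/(2d)}$\\
\FU & oblivious & $MR_t^\circ$ & $MF_t^\circ$ & $\sqrt{T\gamma_T\log K}$\\
\RH & adaptive & $MR_t^\circ$ & $MF_t^\circ$ & $(\min\{K,\gamma_T\}\log K)^{1/4}\sqrt{T\gamma_T}$\\\hline
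\end{tabular}
\end{table}

\section{Conclusion}

A randomized agent can meet both robustness objectives without any recurrence condition. For finite-dimensional features, its optimal excess equals the minimax regret with perfect context up to logarithmic factors, for both oblivious and adaptive contexts. Our algorithms enumerate exponentially large sets, and we report no experiments. Whether polynomial-time algorithms can attain these rates remains open.

\appendix

\section{Proofs Related to the Reduction}

\subsection{Proof of Lemma~\ref{lem:net}}

Choose $z_1,\dots,z_T$ greedily, with $z_j$ maximizing $\|\phi(z)\|_{V_{j-1}^{-1}}$ in the notation of Lemma~\ref{lem:pot}. Put $V=V_T$. Since $V\succeq V_{j-1}$, that lemma gives $T\sup_z\|\phi(z)\|_{V^{-1}}^2\le2\gamma_T$. Hence
\begin{equation}\label{eq:sup}
\|h\|_\infty\le\|h\|_V\sqrt{2\gamma_T/T}\qquad\text{for all }h\in\mathcal H.
\end{equation}
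Let $\nu_1,\dots,\nu_n$ be the eigenvalues of $V$ that are at least $2$, with multiplicity. Then $\sum_j\log\nu_j\le\gamma_T$. Let $E$ be the span of their eigenvectors, and let $\mathbb B$ be its unit ball for the norm of $\mathcal H$.

Take a maximal $\G\subseteq\mathbb B$ whose pairwise $V$-distances exceed $\sqrt2$. In $E$, the $V$-balls of radius $1/\sqrt2$ about its points are disjoint. They lie in $\frac32\mathbb B$, and each has volume $\operatorname{vol}(\mathbb B)\prod_j(2\nu_j)^{-1/2}$. Therefore
\[
|\G|\le\prod_j3\sqrt{\nu_j/2}\le\prod_j\nu_j^2\le e^{2\gamma_T}.
\]
If $n=0$, this holds with $\G=\{0\}$.

Now let $\|h\|\le1$. Its projection on $E$ is within $V$-distance $\sqrt2$ of some $g\in\G$. Its orthogonal component has $V$-norm at most $\sqrt2$. The two components are $V$-orthogonal, so $\|h-g\|_V\le2$. Apply \eqref{eq:sup}. \qed

\subsection{Proof of Lemma~\ref{lem:red}}

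Replacing $f$ by $g^*$ changes every reward, and hence $MF_t^\circ$, by at most $\epsilon$. It changes every regret, and hence $MR_t^\circ$, by at most $2\epsilon$. Let $\pi^{\rm I},\pi^{\rm II}\in\Pi_{g^*}$ be the two policies for $\Delta$. If $x_t\in\B_\Delta(\hat x_t)$, then
\[
f(x_t,\pi_t^{\rm I})\ge MF_t^\circ-2\epsilon,\qquad r(x_t,\pi_t^{\rm II})\le MR_t^\circ+4\epsilon.
\]
In the other rounds, these inequalities hold with an additional error of $2$, because $|f|\le1$. Sum over $t$, and use $4T\epsilon\le12\sqrt{T\Gamma}$ and the identity
\[
R_T=\sum_tr(x_t,\pi_t^{\rm II})+\Big(\sum_tf(x_t,\pi_t^{\rm II})-F_T\Big).
\]
Both required bounds follow. \qed

\section{Proofs Related to \FU}

\subsection{Proof of Lemma~\ref{lem:Q}}

We use this case of Fan's minimax theorem \cite{Fan}. Suppose $F(Q,\nu)$ is affine in each argument on a product of convex sets, the set of $\nu$ is compact Hausdorff, and $F$ is continuous in $\nu$. Then $\inf_Q\max_\nu F=\max_\nu\inf_QF$.

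Let $Q$ range over finitely supported distributions on forecasts. Give $\mathcal P(\X)$ the weak topology, and set $F(Q,\nu)=\E_{q\sim Q}\int G_t(q,x)\,\nu(dx)$. The theorem applies because each $G_t(q,\cdot)$ is continuous. By \eqref{eq:Z}, the point mass $Q$ at $q=\nu$ gives $F(Q,\nu)=C_{t-1}$. So the value is at most $C_{t-1}$. Since $C_{t-1}>0$, \eqref{eq:Q} is feasible.

Summing \eqref{eq:W} gives $C_t=G_t(q_t,x_t)$. Hence $\E C_t\le(1+1/T)\E C_{t-1}$, and $C_0=1$. \qed

\subsection{Proof of Theorem~\ref{thm:obl}}

\textbf{Step 1: removing the clipping bias.}
Let $c=Y-2\ge1$. Conditionally on everything before $n_t$,
\[
|\E\bar y_t-f(x_t,a_t)|\le\E(|n_t|-c)_+\le\int_c^\infty2e^{-z^2/2}dz\le2e^{-c^2/2}=\frac{\delta}{2T}.
\]
Thus the conditional probability of $\omega_t=1$ is within $\delta/(4T)$ of $(1+f(x_t,a_t)/Y)/2$. Call the process with exactly these probabilities \emph{ideal}. Coupling round by round shows that the real and ideal laws of $(q_{1:T},\omega_{1:T})$ are within total variation $\delta/4$. These variables determine all arms. It therefore suffices to prove the bound for the ideal process with failure probability $3\delta/4$.

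The distribution $Q_t$ depends only on the fixed contexts and on $q_{1:t-1}$. So in the ideal process, all forecasts can be drawn first. Given them, the bits have law $P_f$, where
\[
P_h(\omega)=\prod_{t=1}^T\frac{1+\omega_t\,h(x_t,a_t(q_t,\omega_{<t}))/Y}{2}.
\]

\textbf{Step 2: regret under the forecast.}
Condition on $q_{1:T}$. Take independent uniform variables $\xi_t^\ell$ on $[0,1]$. If round $t$ is assigned to layer $\ell$, let $\omega_t=1$ exactly when $\xi_t^\ell\le(1+f(x_t,a_t)/Y)/2$. This generates $P_f$.

Whether a round is assigned to layer $\ell$, and its arm in that case, depend only on the points stored in layers $1,\dots,\ell$ and the bits stored in layers $1,\dots,\ell-1$. By induction on time, the rounds and points in layers $1,\dots,\ell$ are functions of the variables $\xi_\tau^j$ with $j<\ell$. Conditionally on these variables, the terms $Y\omega_\tau-f(x_\tau,a_\tau)$ of layer $\ell$ are independent and centered. Each ranges over an interval of length $2Y$.

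Fix $t,\ell,a$, and let $\varphi=\int\phi(x,a)\,q_t(dx)$. Jensen's inequality gives $\|\varphi\|_{(V^\ell)^{-1}}\le w^\ell(a)$. Moreover,
\[
\hat f^\ell(q_t,a)-f(q_t,a)=-\langle\varphi,(V^\ell)^{-1}f\rangle
+\sum_\tau\langle\varphi,(V^\ell)^{-1}\phi_\tau\rangle\big(Y\omega_\tau-f(x_\tau,a_\tau)\big).
\]
The first term has absolute value at most $w^\ell(a)$. The squared coefficients in the sum add up to at most $w^\ell(a)^2$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/4$,
\[
|\hat f^\ell(q_t,a)-f(q_t,a)|\le\beta w^\ell(a)\qquad\text{for all }t,\ell,a.
\]
On this event, whenever the rule passes layer $\ell$, all estimates on $\A^\ell$ are accurate to $\beta2^{-\ell}$. So a maximizer of $f(q_t,\cdot)$ is never removed, and each arm of $\A^{\ell+1}$ has gap at most $4\beta2^{-\ell}$. Arms of $\A^1$ have gap at most $2\le4\beta$. Thus every arm of $\A^\ell$ has gap at most $8\beta2^{-\ell}$.

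Let $w_t$ be the width of $a_t$ in its assigned layer $\ell$. Either $2^{-\ell}<w_t$, or $\ell=L$ and $2^{-\ell}\le T^{-1/2}$. Hence
\begin{equation}\label{eq:gap}
\max_af(q_t,a)-f(q_t,a_t)\le8\beta\big(w_t+T^{-1/2}\big).
\end{equation}

\textbf{Step 3: from simulated bits to actual bits.}
Let $\omega$ be the actual string. Put $Z(\pi)=\prod_tZ_t(x_t;q_t,\pi,\omega_{<t})$ and $\Lambda=P_f(\omega)/P_{g^*}(\omega)$. For $\pi\in\Pi_{g^*}$, \eqref{eq:W} gives $W_T(\pi,\omega)=P_{g^*}(\omega)Z(\pi)/|\Pi|$. By Lemma~\ref{lem:Q},
\[
\E\Big[\Lambda^{-1}\sum_{\pi\in\Pi_{g^*}}Z(\pi)\Big]\le|\Pi|\,\E C_T\le e|\Pi|.
\]
Two laws $P,P'$ on $\{\pm1\}$ with means $m,m'$ satisfy
\[
\sum_\sigma\frac{P(\sigma)^2}{P'(\sigma)}=1+\frac{(m-m')^2}{1-m'^2}.
\]
In each round, $|m-m'|\le\epsilon/2$ and $|m'|\le1/2$. Iterated conditioning gives $\E\Lambda\le(1+\epsilon^2/3)^T\le e^{3\gamma_T}$. Apply Markov's inequality to both expectations. With probability at least $1-\delta/2$, every $\pi\in\Pi_{g^*}$ satisfies
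\begin{equation}\label{eq:logZ}
\log Z(\pi)\le\log\frac{4e|\Pi|}\delta+3\gamma_T+\log\frac4\delta\le5\Gamma,
\end{equation}
where we used $|\Pi|\le2|\mathcal S|e^{2\gamma_T}$ and $\log(32e)<5$.

\textbf{Step 4: combining the bounds.}
Assume \eqref{eq:gap} and \eqref{eq:logZ}. Fix $\pi\in\Pi_{g^*}$, and let $u_t,v_t$ be the functions in \eqref{eq:Z} along the actual run. Then $|u_t|\le2$, $0\le v_t\le1$ and $v_t(q_t)=w_t^2$. Use Cauchy--Schwarz, Hoeffding's lemma, and $e^{-2v}\le1-\frac45v$ on $[0,1]$ to obtain
\[
\log\int e^{\eta u_t-v_t}dq_t
\le\tfrac12\log\int e^{2\eta u_t}dq_t+\tfrac12\log\int e^{-2v_t}dq_t
\le\eta u_t(q_t)+4\eta^2-\tfrac25w_t^2.
\]
Lemma~\ref{lem:pot}, applied to each layer, gives $\sum_tv_t(x_t)\le2L\gamma_T$. Expanding \eqref{eq:logZ} therefore yields
\[
\eta\sum_tu_t(x_t)\le7L\Gamma+\sum_t\big[\eta u_t(q_t)+4\eta^2-\tfrac25w_t^2\big].
\]
By \eqref{eq:gap}, $u_t(q_t)\le2\epsilon+8\beta(w_t+T^{-1/2})$. Also $8\eta\beta w-\frac25w^2\le40\eta^2\beta^2$ for all $w$. Replacing $g^*$ by $f$ on the left costs another $2T\epsilon$, so
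\[
\sum_tf(x_t,\pi_t)-F_T\le\frac{7L\Gamma}\eta+44\eta\beta^2T+8\beta\sqrt T+4T\epsilon
=O\big(\beta\sqrt{LT\Gamma}\big).
\]
Lemma~\ref{lem:red} completes the proof. \qed

\section{Proofs Related to \RH}

\subsection{Proof of Lemma~\ref{lem:rep}}

Consider an auxiliary observer who knows $f$ and keeps an offset $o$ and an estimate $\hat f$ as in \eqref{eq:U}. Once $x_t$ is chosen, the observer repeatedly finds an arm with $|\hat f(x_t,a)-f(x_t,a)|>\alpha s_t(a)$ and repairs it, with $\sigma$ opposite in sign to the error.

Let $V$ be the current operator, and let $z=V(\hat f-f)=o-f+\sum_\tau n_\tau\phi_\tau$. The error at $a$ is $\langle z,V^{-1}\phi(x_t,a)\rangle$. A repair changes $\|z\|_{V^{-1}}^2$ by
\[
\alpha^2-2\alpha\,|\hat f(x_t,a)-f(x_t,a)|/s_t(a)<-\alpha^2.
\]
So each round has finitely many repairs, and they are all determined before $n_t$.

Next, the observation of round $t$ replaces $(z,V)$ by $(z+n_t\phi_t,V+\phi_t\phi_t^\top)$. Write $m=\langle z,V^{-1}\phi_t\rangle$ and $s=s_t(a_t)$. By the Sherman--Morrison formula, $\|z\|^2_{V^{-1}}$ changes by
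\[
\chi=\frac{2mn_t+s^2n_t^2-m^2}{1+s^2}.
\]
For an auxiliary $\zeta\sim\mathcal N(m,s^2)$, a Gaussian integral gives
\[
(1+s^2)^{-1/2}e^{\chi/2}=\E_\zeta\, e^{\zeta n_t-\zeta^2/2}.
\]
By sub-Gaussianity, the conditional expectation of the right side over $n_t$ is at most $1$.

Let $z_t$ be the value of $z$ after round $t$, and let $k_t$ count the repairs so far. We have shown that
\[
\exp\Big(\tfrac12\Big[\|z_t\|^2_{V_t^{-1}}+\alpha^2k_t-\sum_{\tau\le t}\log\big(1+s_\tau(a_\tau)^2\big)\Big]\Big)
\]
is a supermartingale. It starts at $e^{\|f\|^2/2}\le e^{1/2}$. By Markov's inequality and Lemma~\ref{lem:pot}, $\alpha^2k_T\le H$ with probability at least $1-\delta/4$. On this event, the observer's repairs form one of the $N$ schedules. The expert with that schedule has the observer's estimates, since both use the same data. \qed

\subsection{Proof of Lemma~\ref{lem:mas}}

If $\sqrt{J/(\kappa T)}>1/6$, the claimed bound exceeds $4T$, and it holds because $\bar f_t\in[-1,3]$. So assume $\theta=\sqrt{J/(\kappa T)}\le1/6$.

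\textbf{Step 1: average leverage.}
We claim that $\psi_t(p_t)=\tr(S_t\Sigma_t^{-1})\le\kappa$. The trace is at most $\operatorname{rank}S_t\le K$. For the other bound, we argue as in \cite{Iwa}. Draw $T$ independent auxiliary points $(x_t,a)$ with $a\sim p_t$, and let $\tilde V_j,\tilde s_j$ be their quantities in Lemma~\ref{lem:pot}. Then $\E\tilde V_{j-1}=I+(j-1)S_t\preceq T\Sigma_t$. Convexity of the matrix inverse gives
\[
\E\tilde s_j^2=\tr\big(S_t\,\E[\tilde V_{j-1}^{-1}]\big)\ge\tr(S_t\Sigma_t^{-1})/T.
\]
Summing over $j$ gives $\psi_t(p_t)\le2\gamma_T$, which proves the claim.

\textbf{Step 2: exponential moments.}
Let $\E_t$ condition on the past and on $(\hat x_t,x_t)$. Under this conditioning, $a_t$ has law $p_t$. Given $a_t$ as well, $y_t$ has mean $f(x_t,a_t)$ and second moment at most $2$. Hence
\[
\E_t\hat y_t(a)=f(x_t,a)-\lambda\langle\phi(x_t,a),\Sigma_t^{-1}f\rangle,\qquad
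\E_t\hat y_t(a)^2\le2\psi_t(a).
\]
For $p=p_t^i$, Cauchy--Schwarz and Jensen's inequality give
\[
|\E_t\hat y_t(p)-f(x_t,p)|\le\sqrt{\lambda\psi_t(p)},\qquad \E_t\hat y_t(p)^2\le2\psi_t(p).
\]
For every real $z$, we have $e^{\pm\arsinh z}=\sqrt{1+z^2}\pm z\le1\pm z+z^2/2$. Together with $\theta\sqrt{\lambda\psi}\le\theta^2\psi+\lambda$, this gives
\[
\E_te^{\pm\arsinh(\theta\hat y_t(p))}\le\exp\big(\pm\theta f(x_t,p)+2\theta^2\psi_t(p)+\lambda\big).
\]
By \eqref{eq:X},
\begin{equation}\label{eq:mom}
\E_te^{-X_t(i)}\le e^{-\theta\bar f_t(p_t^i)+\lambda},\qquad
\E_te^{X_t(i)}\le e^{\theta\bar f_t(p_t^i)+4\theta^2\psi_t(p_t^i)+\lambda}.
\end{equation}

\textbf{Step 3: comparing weights.}
The first inequality of \eqref{eq:mom} defines a supermartingale for each $i$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:m1}
\theta\sum_t\bar f_t(p_t^i)\le\sum_tX_t(i)+\lambda T+\log(4N/\delta)\qquad\text{for all }i.
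\end{equation}
For the second inequality, note that $|\theta\bar f_t|\le1/2$ and $4\theta^2\psi_t\le4\theta^2/\lambda\le1/2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, at each $p_t^i$ we have
\[
e^{\theta\bar f_t+4\theta^2\psi_t}\le1+\theta\bar f_t+8\theta^2\psi_t+18\theta^2.
\]
Average over $i\sim\mu_t$, and use Step 1 and $\kappa\ge1$:
\[
\E_t\sum_i\mu_t(i)e^{X_t(i)}\le\exp\big(\theta\bar f_t(p_t)+26\kappa\theta^2+\lambda\big).
\]
The product over $t$ of $\sum_i\mu_t(i)e^{X_t(i)}$ equals $N^{-1}\sum_i\exp(\sum_tX_t(i))$. Markov's inequality for the resulting supermartingale shows that, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:m2}
\sum_tX_t(i)\le\theta\sum_t\bar f_t(p_t)+26\kappa\theta^2T+\lambda T+\log(4N/\delta)\qquad\text{for all }i.
\end{equation}
Add \eqref{eq:m1} and \eqref{eq:m2}, and use $\lambda T=8\theta^2T+1$. The difference in the lemma is at most $42\kappa\theta T+2J/\theta=44\sqrt{\kappa TJ}$. \qed

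\subsection{Proof of Theorem~\ref{thm:ada}}

Assume the events of Lemmas~\ref{lem:rep} and~\ref{lem:mas}, and let $i$ be the expert from Lemma~\ref{lem:rep}. Then $f(x_t,a)\le U_t^i(a)\le\bar f_t(a)$ for all $t$ and $a$. On every sequence of gains in $[-1,1]$, Hedge with our learning rate has regret at most $\sqrt{2T\log|\Pi|}\le2\sqrt{T\Gamma}$ \cite[Theorem 2.2]{CBL}. So every $\pi\in\Pi$ satisfies
\[
\sum_tf(x_t,\pi_t)\le\sum_tU_t^i(p_t^i)+2\sqrt{T\Gamma}
\le\sum_t\bar f_t(p_t)+44\sqrt{\kappa TJ}+2\sqrt{T\Gamma}.
\]
By the Azuma--Hoeffding inequality, with probability at least $1-\delta/4$,
\[
\sum_t\bar f_t(p_t)\le\sum_t\bar f_t(a_t)+\sqrt{8T\log(4/\delta)}.
\]
Lemma~\ref{lem:pot} and Cauchy--Schwarz give $\sum_t\bar f_t(a_t)\le F_T+2\alpha\sqrt{2T\gamma_T}$.

It remains to bound $\kappa J$. If $\alpha=\sqrt{2H}$, then $N=1$. Otherwise $\alpha^4=\kappa\log(3KT)$, and $\kappa\log N\le\alpha^4M\le\alpha^2H$. Since $H\le4\Gamma$, $\kappa\le2\Gamma$ and $\alpha\ge1$, both cases give $\kappa J=O((\alpha^2+\log(1/\delta))\Gamma)$. The failure probabilities sum to $\delta$, and Lemma~\ref{lem:red} completes the proof. \qed

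\section{Proofs Related to the Lower Bounds}

\subsection{Proof of Proposition~\ref{prop:imp}}

(a) By the minimax theorem, some law $\nu_t$ on $\B_\Delta(\hat x_t)$ has $r(\nu_t,a)\ge MR_t^\circ$ for all $a$. Drawing $x_t\sim\nu_t$ independently gives $\E R_T\ge\sum_tMR_t^\circ$. At least one fixed sequence therefore does so too. The reward statement follows in the same way.

(b) Take $\X=\A=\{1,2\}$ with four orthonormal features. Let $\hat x_t=1$, $\Delta=1$ and $n_t=0$. For $j\in\{1,2\}$, let $f_j(x,a)=\mathbf 1\{x=a=j\}$. Under $f_j$, arm $j$ is optimal in both contexts, so $MR_t=0$.

Let the environment choose $x_t=3-a_t$. All rewards are then zero, so the run has the same law under $f_1$ and $f_2$. The regret under $f_j$ is the number of rounds with $x_t=j$. These two counts sum to $T$, so one has expectation at least $T/2$. For a deterministic algorithm, the sequence $x_t$ can be computed in advance and is therefore oblivious. \qed

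\subsection{Proof of Proposition~\ref{prop:low}(a)}

We include the standard hypercube argument to fix the normalization. Let $j=\lfloor\log_2K\rfloor$, $m=\lfloor D/j\rfloor$ and $n=\lfloor T/m\rfloor$. Label the arms by vectors in $\{\pm1\}^j$, using every label. For $x\in\{1,\dots,m\}$, put $\phi(x,a)=e_x\otimes a/\sqrt j$. Show each of these contexts $n$ times in the first $mn$ rounds. Draw independent uniform signs $\sigma_{x,i}$, and let $f(x,a)=\sum_i\sigma_{x,i}a_i/(2\sqrt n)$. Then $\|f\|^2=mj^2/(4n)\le D^2/(2T)\le1$.

Flipping one sign changes the law of the first $mn$ rounds by Kullback--Leibler divergence $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So in each of these rounds, each coordinate of the chosen arm is wrong with probability at least $1/4$. A wrong coordinate costs $1/\sqrt n$. Since $n\ge T/(2m)$ and $mj\ge D/2$, we obtain $\E R_T\ge mj\sqrt n/4\ge\sqrt{jDT}/8$. \qed

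\end{document}
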